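# Optimal Feedback under a Rare Terminal Chance Constraint: The Dimension-Free Query Exponent for Lipschitz Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many evaluations of the dynamics are needed to control a nonlinear system under a terminal chance constraint of small level $\epsilon$. The horizon $N$ and the finite input set are fixed, and the costs are bounded. The noise is an additive Gaussian mixture with a common nonsingular covariance, and the dynamics are $\rho$-Lipschitz in the norm that whitens this covariance. For feasible problems, we construct a randomized controller whose violation probability is at most $(1+\delta)\epsilon$ and whose cost is at most $\delta$ above the optimum over all feedback policies. Up to a factor polynomial in $1/\delta$ and $\log(1/\epsilon)$, it uses $\epsilon^{-\alpha}$ evaluations in expectation, in every state dimension, where
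$$\alpha=\frac{\sqrt S-1}{\sqrt S+1},\qquad S=1+\rho^2+\dots+\rho^{2(N-1)}.$$
A lower bound for high-dimensional systems shows that $\alpha$ cannot be reduced. When the constraint bounds the expected number of violations over all stages, we obtain an exponent that is still below one but is not shown to be sharp.

## I. INTRODUCTION

Safety requirements for autonomous systems often allow only very small failure probabilities. A controller for such a system must account for events that almost never appear in simulation, often using a model with many states. Stochastic Nonlinear Model Predictive Control (SNMPC) expresses the requirement as a chance constraint of level $\epsilon$, and its computational burden lies largely in propagating uncertainty through the model.

Existing guarantees are expensive either in the dimension or in $1/\epsilon$. Prattis, Laurenti and Dabiri [1], building on [2], propagate Gaussian mixtures with Wasserstein error bounds. Their probability error is bounded by a multiple of the square root of a quantization error. In state dimension $n_x$, their bound therefore calls for order $\epsilon^{-2n_x}$ components. The scenario approach avoids this dependence on $n_x$, but uses order $1/\epsilon$ samples and a parametrized policy [3]. Scaling methods use fewer samples for structured constraints, at the price of conservatism [4]–[6]. Optimal feedback can be computed by Lagrangian dynamic programming on a grid [7], [8]. Sparse sampling removes the grid, but its bound is $\epsilon^{-O(N)}$ at accuracy $\epsilon$ [9].

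This leaves a basic question. Can a controller be safe and nearly optimal, in any dimension, with far fewer than $1/\epsilon$ model evaluations? We show that it can. We use the two structural assumptions behind the guarantees of [1]: Lipschitz dynamics and Gaussian mixture noise with a shared covariance.

The closest complexity results concern static problems. Bernard et al. [10] estimate failure probabilities of Lipschitz functions at dimension-dependent rates. The recent work [11] determines the dimension-free query complexity of sampling a Gaussian law tilted by a Lipschitz function. Feedback adds a difficulty that is absent there: the integrand is an optimal value function, and evaluating it once is another rare-event problem. Direct nesting multiplies the costs of the stages. We avoid this loss with estimators that finish early at states that are much safer than required. Their cost has a two-parameter form that is preserved exactly by the Bellman recursion.

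Our sampler combines known devices: umbrella weights [12], Crank–Nicolson proposals [13], estimated weights [14], and regeneration at an artificial state [15]. Adaptive effort in nested simulation appears in [16]. The variance analysis uses Gaussian isoperimetry and the capacity method [17].

For a fixed horizon and bounded costs, the contributions are:

- a nearly optimal feedback controller for a terminal chance constraint on an arbitrary Borel set, with query exponent $\alpha<1$ in every dimension, and a larger exponent below one when violations are summed over all stages (Theorem 1);
- the exponent $\alpha$ for the parametrized problem of [1], with a separate state constraint at each stage and a fixed number of parameters entering in a Lipschitz way (Corollary 1);
- a matching lower bound in high dimension, which holds already for Gaussian noise, an affine constraint and a single open-loop decision (Theorem 2).

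## II. PRELIMINARIES

We write $\nu$ for the standard Gaussian measure and $\xi$ for a vector with law $\nu$. The scalar normal density and distribution function are $\varphi$ and $\Phi$. For $v\in(0,1]$ let $\tau_v=\sqrt{2\log(1/v)}$. For $t\ge0$, the map $\Psi_t(v)=\Phi(\Phi^{-1}(v)+t)$ is increasing and concave on $[0,1]$.

We use four standard facts. First, for $t>0$,
$$\frac{\varphi(t)}{t+1}\le\Phi(-t)\le\min\Big\{\tfrac12e^{-t^2/2},\frac{\varphi(t)}t\Big\}.\tag{1}$$
Second, Gaussian concentration [17] states that every $L$-Lipschitz $F$ satisfies
$$\nu\big(F>\mathbb EF(\xi)+Lt\big)\le e^{-t^2/2}.\tag{2}$$
Third, the coarea formula and Gaussian isoperimetry [17] give, for Lipschitz $F$ and Borel $H\ge0$,
$$\int H(F)|\nabla F|\,d\nu\ge\int H(t)\,\varphi\big(\Phi^{-1}(\nu(F>t))\big)\,dt.\tag{3}$$
Fourth, the Neyman–Pearson lemma gives, for Borel $H$ with values in $[0,1]$,
$$\mathbb EH(\xi+h)\le\Psi_{|h|}\big(\mathbb EH(\xi)\big).\tag{4}$$

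A function $H$ with values in $[0,1]$ is called *$\lambda$-regular* if $H(x')\le\Psi_{\lambda|x-x'|}(H(x))$ for all $x,x'$.

## III. PROBLEM FORMULATION

Consider the fully observed system
$$x_{k+1}=f_k(x_k,u_k)+\eta_k,\qquad k=0,\dots,N-1,$$
with given $x_0\in\mathbb R^{n_x}$ and inputs in a finite set $U$.

**Assumption 1.** The $\eta_k$ are i.i.d. with known law $\sum_iw_\eta^{(i)}\mathcal N(\mu_\eta^{(i)},\Sigma_\eta)$, a finite mixture with $\Sigma_\eta\succ0$. We use coordinates in which $\Sigma_\eta=I$.

**Assumption 2.** In these coordinates, every $f_k(\cdot,u)$ is $\rho$-Lipschitz for a known $\rho>0$.

Let $O_1,\dots,O_N$ be known Borel unsafe sets. Let $\ell_0,\dots,\ell_N\ge0$ be known Borel costs, scaled so that $\sum_k\sup\ell_k\le1$. For a causal, possibly randomized policy $\pi$, define
$$J(\pi)=\mathbb E\Big[\sum_{k<N}\ell_k(x_k,u_k)+\ell_N(x_N)\Big],\qquad R(\pi)=\sum_{k=1}^N\mathbb P(x_k\in O_k).$$

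**Problem 1.** Find $J^*=\inf\{J(\pi):R(\pi)\le\epsilon\}$ and a policy that nearly attains it.

In the *terminal case*, $O_k=\emptyset$ for $k<N$, so $R\le\epsilon$ is an ordinary chance constraint. In the *general case*, $R$ is the expected number of violations, which bounds the probability of any violation. Set
$$S_{\rm T}=\sum_{j=0}^{N-1}\rho^{2j},\qquad S_{\rm G}=(1+\rho^2)^{N-1},\qquad\alpha(S)=\frac{\sqrt S-1}{\sqrt S+1}.$$

A *controller* is a causal randomized algorithm that can *query* $f_k(x,u)$ at arguments of its choice. We count all its queries, offline and online. Its values of $J$ and $R$ are averaged over both the noise and its own randomness.

**Remark 1.** Integrals of known functions, such as $\mathbb P(y+\eta\in O_k)$, require no queries and are treated as available. For affine constraints these probabilities are the sums of normal distribution functions used in [1].

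## IV. UNCERTAINTY PROPAGATION WITH RANDOM MIXTURES

Mixture propagation replaces a Gaussian law by weighted points, maps the points through the dynamics, and adds the noise. We choose the points randomly, so that the weighted sum is unbiased and rare sets are well represented.

### A. A weighted capacity inequality

For a nonempty closed set $A$ and $r\ge0$, write
$$D(z)=\operatorname{dist}(z,A),\qquad W_{A,r}(z)=\exp\big(\tfrac12(r-D(z))_+^2\big).$$
In this section, $C$ denotes absolute constants.

**Lemma 1 (Capacity).** *Let $b\ge1$ and $\nu(A)=\Phi(-r)$ with $0<r\le b$. Let $\psi$ be Lipschitz, with $0\le\psi\le1$, $\psi=1$ on $A$, and $\nu(\psi>0)\le1/2$. Then*
$$\int|\nabla\psi|^2\,W_{A,r}\,d\nu\ge\frac1{Cb^5}.$$

*Proof.* Put $\bar r=r+1/b$ and $F=\bar r\psi-D$. For $t\in[0,\bar r)$ we have $A\subset\{F>t\}\subset\{\psi>0\}$. Hence $\zeta(t)=-\Phi^{-1}(\nu(F>t))$ is nondecreasing with values in $[0,r]$. Let $t_0=\sup\{t\in[0,\bar r):\zeta(t)\ge t\}\le r$. Then
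$$t_0\le\zeta(t)<t\qquad\text{for }t_0<t<\bar r.$$
Let $\sigma$ be the measure $d\nu/\varphi(\zeta(F))$ restricted to $E=\{t_0<F<\bar r,\ \nabla F\ne0\}$. By (3), $\int|\nabla F|\,d\sigma\ge\bar r-t_0$.

The gradient of $F$ vanishes almost everywhere on each level set. So on $E$ the variable $F$ almost surely avoids the atoms of its law. By the probability integral transform, the image of $\nu|_E$ under $\Phi(-\zeta(F))$ is dominated by Lebesgue measure on $[\Phi(-r),\Phi(-t_0)]$. Thus
$$\sigma(E)\le\int_{\Phi(-r)}^{\Phi(-t_0)}\frac{dq}{\varphi(\Phi^{-1}(q))}=r-t_0.$$

Since $|\nabla F|\le1+\bar r|\nabla\psi|$, subtraction gives $\bar r\int|\nabla\psi|\,d\sigma\ge1/b$. By Cauchy–Schwarz, $\int|\nabla\psi|^2d\sigma\ge1/(4b^5)$. Finally, on $E$ we have $0\le\zeta(F)<F\le\bar r-D$, and so $1/\varphi(\zeta(F))\le\sqrt{2\pi}\,e^{3/2}W_{A,r}$. ∎

### B. Discretization by excursions

A state $X=(Z,\omega)$ consists of a point $Z$ and a random seed $\omega$. Let $\mu$ be the product of $\nu$ and the law of the seed. Fix $b\ge1$ and $s=1/(2b^2)$. The *proposal* from $X$ is $X'=(Z',\omega')$, where $Z'=\sqrt{1-s^2}\,Z+s\xi$ and both $\xi$ and $\omega'$ are fresh. If $X\sim\mu$, the pair $(X,X')$ is exchangeable.

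Given a bounded measurable weight $W\ge1$, an *excursion* starts from $X_0\sim\mu$. At $X_t$ it does one of three things:

- with probability $1/(2W(X_t))$, it stops;
- with probability $1/2$, it draws a proposal $X'$ and moves there with probability $\min\{1,W(X')/W(X_t)\}$;
- otherwise, it stays in place.

Summing over all times up to and including the last, define
$$Y(\chi)=\sum_t\frac{\chi(X_t)}{2W(X_t)}.$$

**Proposition 1 (Excursion estimator).**

1. *For $\chi\ge0$, $\mathbb EY(\chi)=\int\chi\,d\mu$. If also $\chi\le1$, then $\mathbb EY(\chi)^2\le2\int\chi\,d\mu$.*
2. *Let $0\le r\le b$ and $\Gamma\ge1$. Suppose that $\nu(A)\le e^{-r^2/2}$ and $\mu(\Gamma W<W_{A,r})\le e^{-b^2/2}$. Then*
$$\mathbb EY(\mathbf 1_A)^2\le Cb^9\big(\Gamma e^{-r^2}+e^{-b^2/4}\big).$$

*Proof.* Let $P$ be the sub-Markov kernel of the excursion. For bounded $h$ and $g$, exchangeability gives
$$\int2Wg\,(I-P)h\,d\mu=\int hg\,d\mu+\tfrac12\mathbb E\big[\min\{W(X),W(X')\}\,\Delta h\,\Delta g\big]=:\mathcal E(h,g),$$
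where $\Delta h=h(X')-h(X)$.

For $0\le\chi\le1$, let $h(x)=\mathbb E[Y(\chi)\mid X_0=x]$. It is the unique bounded solution of $(I-P)h=\chi/(2W)$. Since $(I-P)1=1/(2W)$, we have $0\le h\le1$. Moreover, $\mathcal E(h,g)=\int\chi g\,d\mu$. Taking $g=1$ proves unbiasedness, which extends to all $\chi\ge0$ by scaling and monotone convergence. Expanding the square and using the Markov property,
$$\mathbb EY(\chi)^2\le2\,\mathbb EY(\chi h)=2m,\qquad m:=\int\chi h\,d\mu=\mathcal E(h,h).$$
This proves part 1. For part 2, take $\chi=\mathbf 1_A$. We must bound $m$.

Write $Z=c_1\xi_1-c_2\xi_2$ and $Z'=c_1\xi_1+c_2\xi_2$, with independent standard Gaussians and $c_2^2\le s^2/2$. Given $\xi_1$, the difference $D(Z')-D(Z)$ is odd and $\sqrt2s$-Lipschitz in $\xi_2$. By (2), its absolute value exceeds $1/b$ with probability at most $2e^{-b^2/2}$. Also, $\log W_{A,r}$ is an $r$-Lipschitz function of $D$. Outside an event of probability $4e^{-b^2/2}$ we therefore have $W_{A,r}(Z)\le e\Gamma\min\{W(X),W(X')\}$. Consequently
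$$H:=\mathbb E\big[W_{A,r}(Z)(\Delta h)^2\big]\le2e\Gamma m+4e^{(r^2-b^2)/2}.\tag{5}$$

Let $\bar h(z)=\mathbb E[h(X')\mid Z=z]$. This function is Lipschitz, with $\nabla\bar h(Z)=s^{-1}\sqrt{1-s^2}\;\mathbb E[\xi\,\Delta h\mid X]$. Applying Cauchy–Schwarz in each unit direction gives $|\nabla\bar h(Z)|^2\le s^{-2}\mathbb E[(\Delta h)^2\mid X]$. By Jensen's inequality, and because $W_{A,r}=e^{r^2/2}$ on $A$,
$$\bar H:=\int\big(|\nabla\bar h|^2W_{A,r}+\bar h^2\big)d\nu\le4b^4H+m,\qquad\int_A|h-\bar h|\,d\mu\le\big(e^{-r^2}H\big)^{1/2}.\tag{6}$$

For $t>0$ let $A_t=A\cap\{\bar h\ge t\}$. We claim that if $\nu(A_t)>\Phi(-b)$, then
$$t^2\nu(A_t)\le Cb^5e^{-r^2/2}\bar H.\tag{7}$$
If $\nu(\bar h>t/2)\ge1/2$, then $\bar H\ge t^2/8$ and (7) follows. Otherwise $\nu(A_t)=\Phi(-r')$ with $0<r'<b$. In that case, apply Lemma 1 to $A_t$ and $\psi=\min\{1,(2\bar h/t-1)_+\}$, and use
$$\nu(A_t)\,W_{A_t,r'}\le e^{-r^2/2}\,W_{A,r}.$$
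For $r'\le r$ this inequality is immediate. For $r'>r$ it follows from (1), since $(r'-D)_+^2-r'^2$ is nonincreasing in $r'$. This proves (7).

Now integrate over $t\in(0,1]$, using both (7) and $\nu(A_t)\le e^{-r^2/2}$. We get $\int_A\bar h\,d\nu\le e^{-b^2/2}+C(b^5e^{-r^2}\bar H)^{1/2}$. Together with (5) and (6), this yields
$$m\le e^{-b^2/2}+C\big(b^9\Gamma e^{-r^2}m+b^9e^{-b^2/2}\big)^{1/2}.$$
Solving for $m$ completes the proof. ∎

Part 2 needs only a lower bound on $W$. The weight may therefore be discontinuous and may itself be a random estimate.

## V. REFORMULATION OF THE FEEDBACK PROBLEM

Fix $\epsilon,\delta\in(0,1/2]$. From now on, $C$ may depend on $N$ and on the smallest mixture weight, but on nothing else.

### A. Value functions

Let $M=4N/\delta$ and $c\in[0,2\epsilon/\delta]$. The Bellman recursion for $(R+cJ)/M$ starts from $V_N=c\ell_N/M$ and reads
$$Q_k(y)=\mathbb E\Big[\Big(\frac{\mathbf 1_{O_k}}M+V_k\Big)(y+\eta)\Big],\qquad V_{k-1}(x)=\min_{u\in U}\Big\{\frac{c\,\ell_{k-1}(x,u)}M+Q_k(f_{k-1}(x,u))\Big\}.\tag{8}$$
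All these quantities lie in $[0,1]$.

Let $\bar V_k(x)$ be the least achievable probability of at least one violation after time $k$, starting from $x_k=x$. The number of violations lies between the indicator of this event and $N$ times that indicator. Hence
$$\bar V_k/M\le V_k\le\bar V_k+\epsilon/2.\tag{9}$$

**Lemma 2 (Regularity).** *For $1\le k<N$, the function $\bar V_k$ is $\lambda_k$-regular. Here $\lambda_k=\rho$ in the general case, and*
$$\lambda_k^2=\frac{\rho^{2(N-k)}}{\sum_{j=0}^{N-k-1}\rho^{2j}}$$
*in the terminal case. The product $\prod_{k=1}^{N-1}(1+\lambda_k^2)$ equals $S_{\rm G}$ and $S_{\rm T}$, respectively.*

*Proof.* For Borel $H$ with values in $[0,1]$, put $H^*(y)=\mathbb EH(y+\eta)$. By (4), $H^*$ is 1-regular, a fact familiar from randomized smoothing [18].

Suppose now that $H$ is $\lambda$-regular. The function
$$\tilde H(z,t)=\sum_iw_\eta^{(i)}\,\mathbf 1\big\{t\le\Phi^{-1}\big(H(y+\mu_\eta^{(i)}+z)\big)\big\}$$
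on $\mathbb R^{n_x+1}$ has Gaussian mean $H^*(y)$. For $\gamma\in[0,1]$, regularity gives
$$H^*(y+h)\le\mathbb E\tilde H\big(\xi+\gamma h,\ \xi'-\lambda(1-\gamma)|h|\big),$$
where $\xi'$ is an independent standard normal. Take $\gamma=\lambda^2/(1+\lambda^2)$ and apply (4). It follows that $H^*$ is $\lambda/\sqrt{1+\lambda^2}$-regular.

Finally, $\bar V_N=0$ and $\bar V_{k-1}(x)=\min_u(\max\{\mathbf 1_{O_k},\bar V_k\})^*(f_{k-1}(x,u))$. Composition with $f_{k-1}$ multiplies the regularity constant by $\rho$, and minima preserve it. Backward induction gives the stated constants. In the terminal case the product telescopes. ∎

### B. Estimators that finish early

For $0<w\le v\le1$, define $B_1=1$ and, for $S>1$,
$$B_S(v,w)=\exp\left(\frac{(\sqrt S\,\tau_v-\tau_w)_+^2}{2(S-1)}\right).$$
Then $B_S(v,v)=v^{-\alpha(S)}$. Differentiating and using $\tau_w\ge\tau_v$ gives
$$-1\le\frac{\partial\log B_S}{\partial\log v}\le0\le\frac{\partial\log B_S}{\partial\log w}\le1.\tag{10}$$

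Let $p\ge p_0:=|U|+1/\delta+\log(1/\epsilon)$ be an accuracy parameter. We write $a\lesssim a'$ for $a\le Cp^Ca'$. Note that $e^{-p}\le\epsilon$ and $M\lesssim1$.

**Definition 1.** A function $V:\mathbb R^{n_x}\to[0,1]$ is *$S$-estimable* if there is a randomized procedure with the following properties. Given $x$, a threshold $v\in[\epsilon,1]$ and $p\ge p_0$, it returns $\hat V\in[0,1]$ such that
$$|\hat V-V(x)|\le\frac{V(x)+v}p\quad\text{with probability at least }1-e^{-p}.\tag{11}$$
Its expected number of queries $T(x)$ satisfies
$$T(x)\lesssim B_S(v,v),\tag{12}$$
$$T(x)\lesssim\Big(1+\frac{V(x)}w\Big)B_S(v,w)\quad\text{for every }w\in[\epsilon,v].\tag{13}$$

Condition (13) says that the procedure is cheaper when $V(x)$ lies far below the threshold. Below, running procedures *in parallel* means interleaving independent runs one query at a time. Outputs are always clipped to $[0,1]$.

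**Lemma 3 (Minimization).** *If $Q^u$ is $S$-estimable for each $u\in U$, then so is $V=\min_uQ^u$.*

*Proof.* Run the estimators in parallel with threshold $v$ and parameter $8p$. If one returns a value at most $v/(2p)$, stop and output $0$. Otherwise, output the smallest estimate.

Suppose all the runs satisfy their error bounds, which fails with probability at most $|U|e^{-8p}\le e^{-p}$. An early stop then implies $V\le v/p$, so (11) holds. Without an early stop, (11) holds because the maps $q\mapsto q\pm(q+v)/(8p)$ are increasing.

Bound (12) is immediate. If $V\ge v/(8p)$, then (13) follows from (12), since $B_S(v,v)\le(v/w)B_S(v,w)$ by (10). If $V<v/(8p)$, the run for a minimizing input triggers the early stop with probability at least $1-e^{-8p}$, and its cost obeys (13). The other runs are independent of it, so its failure adds an expected cost $\lesssim e^{-8p}B_S(v,v)\le1$. ∎

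The next proposition is the main step.

**Proposition 2 (Gaussian expectation).** *Let $V$ be $S_1$-estimable. Suppose that $\bar V/M\le V\le\bar V+\epsilon/2$ for some $\lambda$-regular $\bar V$, where $\lambda>0$. Then $Q(y)=\mathbb EV(y+\xi)$ is $S$-estimable with $S=S_1(1+\lambda^2)$.*

*Proof.* Translate so that $y=0$, and write $Q=Q(0)$. For $\epsilon\le w\le v\le1$, Steps 1–4 build a routine $\mathcal A(v,w)$ that estimates $Q$ as in (11), at expected cost
$$\lesssim(1+Q/w)\,B_S(v,w).\tag{14}$$
The routine calls the estimator of $V$ with parameter $p'=Cp$, for a large $C$. We say that a call is *good* if its error bound holds.

*Step 1: parameters.* Set
$$g=(\sqrt S\tau_v-\tau_w)_+,\qquad r_*=\frac{\sqrt{S_1}\,\lambda g}{S-1},\qquad t_*=\sqrt{1+\lambda^2}\,\tau_v-\lambda r_*,$$
and let $K=e^{r_*^2/2}$ and $v_*=e^{-t_*^2/2}$. We claim that
$$0\le t_*\le\tau_w,\qquad KB_{S_1}(v_*,w)=B_S(v,w),\qquad\tau_v^2\le r_*^2+t_*^2.\tag{15}$$
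The last relation is Cauchy–Schwarz applied to $t_*+\lambda r_*$. If $g=0$, then $\sqrt{S_1}t_*=\sqrt S\tau_v\le\tau_w$, and both sides of the middle relation equal one. If $g>0$, the identity $S-1=S_1\lambda^2+S_1-1$ gives
$$\sqrt{S_1}\,t_*-\tau_w=\frac{g(S_1-1)}{S-1}.$$
This proves $t_*\ge0$ and, by substitution, the middle relation. Since $g\le(\sqrt S-1)\tau_w$, the right side is at most $(\sqrt{S_1}-1)\tau_w$. Hence $t_*\le\tau_w$.

*Step 2: layers.* Let $\kappa$ range over the numbers $2^jv<1$ with $j\ge0$. For $q\in[0,1]$,
$$q=\chi_0(q)+\sum_\kappa\chi_\kappa(q),\qquad\chi_0(q)=\min\{q,v\},\quad\chi_\kappa(q)=\min\{(q-\kappa)_+,\kappa\}.$$
There are $O(p)$ layers. In layer $0$, replace $V$ by its estimate at threshold $v$. In layer $\kappa$, use threshold $\min\{\kappa,v_*\}$.

A good call changes $\chi_\kappa(V)$ only if $\kappa/2\le V\le4\kappa$, and then by at most $3V/p'$. At each point this concerns at most four layers. So the absolute biases of the layers sum to at most
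$$13(Q+v)/p'+O(p)\,e^{-p'}\le(Q+v)/(2p).$$

It now suffices to find, for each layer $\chi$, an unbiased estimator of $\mathbb E\chi(\hat V)$ with variance $\lesssim(Q+v)^2$ and cost (14). A median of means of polynomially many copies, summed over the layers, then gives (11).

*Step 3: low layers.* For $\kappa\le v_*$, average $\lceil\kappa/v\rceil$ independent samples of $\chi_\kappa(\hat V(\xi))$. Each sample lies in $[0,\kappa]$ and has mean at most $2(Q+v)$. The variance of the average is therefore at most $2v(Q+v)$. By (13) and (10), the cost is
$$\lesssim\Big(1+\frac Qw\Big)\frac\kappa vB_{S_1}(\kappa,w)\le\Big(1+\frac Qw\Big)\frac{v_*}vB_{S_1}(v_*,w).$$
By (15) we have $v_*/v\le K$, which gives (14).

Layer $0$ uses a single sample. If $v\le v_*$, the same bound applies. If $v>v_*$, use $B_{S_1}(v,w)\le B_{S_1}(v_*,w)$.

*Step 4: high layers.* For $\kappa>v_*$, use the excursion estimator $Y(\chi_\kappa(\hat V))$ with $b^2=8p$ and
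$$W(z,\omega)=K\max\{1,\hat V(z,\omega)/v_*\}.$$
Here $\hat V(z,\omega)$ is the estimate of $V(z)$ at threshold $v_*$ with seed $\omega$.

We first bound the cost. Queries occur only at the start and at proposals. By Proposition 1, the expected occupation measure of the excursion is $2W\mu$. The expected cost is thus
$$\int T\,d\nu+\mathbb E[W(X)T(Z')]\le2K\int T\,d\nu+\frac K{v_*}\,\mathbb E\big[\hat V\mathbf 1\{\hat V>v_*\}\big]\sup T.$$
By (13), $\int T\,d\nu\lesssim(1+Q/w)B_{S_1}(v_*,w)$. A good call with $\hat V>v_*$ has $\hat V\le2V$, so the last expectation is at most $2Q+w$. By (12) and (10), $\sup T\lesssim(v_*/w)B_{S_1}(v_*,w)$. The middle relation in (15) now gives (14).

We next bound the variance. Let $A=\{\bar V\ge\kappa/4\}$, a closed set. A good call with $\hat V>\kappa$ has $V\ge3\kappa/4$, and hence $z\in A$. Therefore
$$\chi_\kappa(\hat V)\le\kappa\mathbf 1_A+\mathbf 1\{\text{the call is not good}\}.$$
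By part 1 of Proposition 1, the last term contributes a second moment of at most $2e^{-p'}\le v^2$. It remains to treat $\kappa\mathbf 1_A$ for nonempty $A$.

Define $t>0$ and $r\ge0$ by
$$\Phi(-t)=\kappa/4,\qquad e^{-r^2/2}=\min\big\{1,\max\{\nu(A),\,ve^{t^2/2}\}\big\}.$$
Then $r\le b$. Markov's inequality and (1) give
$$\kappa e^{-r^2/2}\le4MQ+2v.\tag{16}$$
We claim that, for every $D\ge0$,
$$(r-D)_+^2\le r_*^2+\big(t_*^2-(t+\lambda D)^2\big)_+.\tag{17}$$
This is trivial if $r=0$. Otherwise $r^2+t^2\le\tau_v^2$, so
$$t+\lambda r\le\sqrt{1+\lambda^2}\,\tau_v=t_*+\lambda r_*.$$
Thus $r-D\le r_*$ whenever $t+\lambda D\ge t_*$, which proves (17) in that range. On the remaining interval $0\le D\le(t_*-t)/\lambda$, the function $(r-D)_+^2+(t+\lambda D)^2$ is convex. It is at most $r_*^2+t_*^2$ at both endpoints, by (15) and the case just treated. This proves (17).

Now take $D=\operatorname{dist}(z,A)$. Regularity gives $V(z)\ge\Phi(-t-\lambda D)/M$, and a good call has $\max\{v_*,\hat V\}\ge V/2$. By (1) and (17), every good call therefore satisfies
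$$W_{A,r}\le\Gamma W,\qquad\Gamma=2M\sqrt{2\pi}\,(t_*+1)\lesssim1.$$
Calls fail with probability at most $e^{-p'}\le e^{-b^2/2}$. Part 2 of Proposition 1 and (16) now yield
$$\mathbb EY(\kappa\mathbf 1_A)^2\lesssim\kappa^2e^{-r^2}+e^{-2p}\lesssim(Q+v)^2.$$
This completes the construction of $\mathcal A(v,w)$.

*Step 5: removing the choice of $w$.* Run in parallel all routines $\mathcal A(v',w')$ with $v'=2^jv\le1$ and $w'=2^{-i}v'\ge\epsilon$, where $i,j\ge0$. Give each the accuracy parameter $Cp$. Accept the first output $\hat Q$ for which $v'=v$ or $\hat Q\ge v'/2$.

There are $O(p^2)$ routines. With probability at least $1-e^{-p}$, all of them would be accurate if run to completion. On this event, $\hat Q\ge v'/2$ implies $Q\ge v'/4$, so the accepted output satisfies (11).

An output with $v'=v$ is always acceptable. Choosing $w'\in[w,2w)$ in (14) and using (10) proves (13). It also proves (12) when $Q\le v$.

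When $Q>v$, take $v'\in(Q/2,Q]$. The routine $\mathcal A(v',v')$ costs $\lesssim B_S(v',v')\le B_S(v,v)$, and its output is acceptable with probability at least $1-e^{-p}$. If it is not, the independent routine $\mathcal A(v,v)$ still ends the computation. This adds an expected cost $\lesssim e^{-p}B_S(v,v)/v\le B_S(v,v)$. ∎

**Remark 2.** We have $\alpha(S)=\tanh(\frac14\log S)$. Nesting the one-step estimators without (13) would give the exponent $\sum_k\alpha(1+\lambda_k^2)$. For $N\ge3$ this is strictly larger than $\alpha(\prod_k(1+\lambda_k^2))$, and it can exceed one.

### C. Resulting controller

**Theorem 1 (Safety, optimality and query complexity).** *Let Assumptions 1–2 hold, let $\epsilon,\delta\in(0,1/2]$, and suppose that Problem 1 is feasible. There is a controller with*
$$R\le(1+\delta)\epsilon,\qquad J\le J^*+\delta,$$
*whose expected total number of queries is at most*
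$$C\Big(|U|+\frac1\delta+\log\frac1\epsilon\Big)^C\,\epsilon^{-\alpha(S)}.\tag{18}$$
*Here $S=S_{\rm T}$ in the terminal case and $S=S_{\rm G}$ in the general case. The constant $C$ depends only on $N$ and the smallest mixture weight.*

*Proof.* *Values.* The function $V_{N-1}$ can be evaluated exactly with $|U|$ queries, so it is 1-estimable. Estimability is preserved by adding a known nonnegative function and by composing with $f_k$. It is also preserved by averaging over the mixture components, with a loss in (13) that depends only on their weights.

Apply (9), Lemmas 2–3 and Proposition 2 backward in time. It follows that $V_0$, and each expression minimized in (8), can be estimated at threshold $\epsilon$ with $\lesssim\epsilon^{-\alpha(S)}$ expected queries.

*Penalized policies.* Let $\pi_c$ estimate these expressions at the current state and apply an input with the smallest estimate. Take $p$ large enough that $|U|e^{-p}\le\epsilon/p$. By (11), the chosen expression has expectation at most $V_k+5(V_k+\epsilon)/p$. Backward induction gives
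$$\frac{R(\pi_c)+cJ(\pi_c)}M+\epsilon\le(1+5/p)^N\big(V_0(x_0)+\epsilon\big).$$

Let $G(c)=\min_\pi(R+cJ)$, which equals $MV_0(x_0)$. This function is concave with slopes in $[0,1]$, and $G(c)\le\epsilon+cJ^*$. Put
$$m=\lceil\delta^{-2}\rceil+1,\qquad h=\delta\epsilon/m,\qquad\Delta=\delta^2h.$$
With $p=Cp_0^6$, for any $c\le2\epsilon/\delta$ we can estimate $G(c)$ within $\Delta$, and $R(\pi_c)+cJ(\pi_c)\le G(c)+\Delta$. Evaluating $\pi_c$ at the multipliers $c\pm h$ shows that
$$\frac{G(c+h)-G(c)}h-\delta^2\le J(\pi_c)\le\frac{G(c)-G(c-h)}h+\delta^2.\tag{19}$$

*Mixing.* For $i=0,\dots,\lceil\delta^{-2}\rceil$, divide $[i\delta\epsilon,(i+1)\delta\epsilon]$ into $m$ equal steps and estimate $G$ at the nodes. At some interior node, the two adjacent slopes differ by at most $\delta^2$. The estimates therefore identify a node $c_i$ at which they differ by $O(\delta^2)$. By (19), we then know $J_i=J(\pi_{c_i})$ within $O(\delta^2)$. Since $R_i=R(\pi_{c_i})$ is within $\Delta$ of $G(c_i)-c_iJ_i$, we know $R_i$ within $O(\delta\epsilon)$.

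For every $c\ge0$, some $i$ satisfies
$$R_i+cJ_i\le\epsilon+cJ^*+O(\delta)(\epsilon+c).$$
To see this, start from $R_i+c_iJ_i\le\epsilon+c_iJ^*+\Delta$. If $c$ is at most the largest $c_i$, choose $i$ with $|c-c_i|\le2\delta\epsilon$. Otherwise take the largest $c_i$, which is at least $\epsilon/\delta$, and multiply its inequality by $c/c_i$.

By the minimax theorem, some random choice among the $\pi_{c_i}$ has $R\le(1+O(\delta))\epsilon$ and $J\le J^*+O(\delta)$. A linear program in the estimated pairs $(R_i,J_i)$ finds such a choice, with larger constants. The probability that any estimate of $G$ fails is at most $\delta\epsilon/N$, which adds at most $\delta\epsilon$ to $R$ and to $J$. Rescaling $\delta$ by a constant finishes the proof. ∎

For contractive dynamics, the terminal exponent is bounded uniformly in the horizon:
$$\alpha(S_{\rm T})\le\frac{1-\sqrt{1-\rho^2}}{1+\sqrt{1-\rho^2}}.$$
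The right side equals $1/9$ for $\rho=0.6$ and $1/4$ for $\rho=0.8$.

In [1], a sequence of policy parameters is chosen in advance. Regarding the parameters as inputs, and the dynamics under the policy as $f_k$, gives the open-loop problem in part 2 below.

**Corollary 1 (Continuous inputs and parametrized policies).** *Let Assumptions 1–2 hold with compact $U\subset[0,1]^{n_u}$, and let $f_k$ and $\ell_k$ be $\Lambda$-Lipschitz in $u$. In (18), replace $|U|$ by $\Lambda$ and allow $C$ to depend on $n_u$.*

1. *Theorem 1 remains valid.*
2. *Consider minimizing $J$ over fixed input sequences subject to $\mathbb P(x_k\in O_k)\le\epsilon_k$ for all $k$, where $\epsilon_k\ge\epsilon$. If this problem is feasible, then with probability at least $1-\epsilon$ one can find a sequence with violation probabilities at most $(1+\delta)\epsilon_k$ and cost at most $\delta$ above the optimum. The expected number of queries obeys (18) with $S=S_{\rm T}$.*

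*Proof.* Round inputs to a net of mesh $h/\Lambda$. Each transition mean then moves by at most $h$. Let $F\in[0,1]$ be any function of the state path and the policy's seed. Backward induction, using (4) and the concavity of $\Psi_t$, shows that the mean of $F$ after rounding is at most $\Psi_{Nh}(\mathbb EF)$.

Take $h=\delta/(C\tau_{\delta\epsilon/N})$. By (1), a violation probability $q$ becomes at most $(1+\delta)\max\{q,\delta\epsilon/N\}$. The cost increases by $O(\delta)$. The size of the net is polynomial in $\Lambda$, $1/\delta$ and $\log(1/\epsilon)$. Part 1 follows by applying Theorem 1 to the net at level $(1+O(\delta))\epsilon$ and rescaling $\delta$.

For part 2, enumerate the sequences in the net. Estimate each violation probability as in the proof of Theorem 1, using the terminal case with horizon $k$, a single input and $c=0$. Estimate each cost by ordinary Monte Carlo. Return the sequence of least estimated cost among those whose estimated probabilities are at most $(1+O(\delta))\epsilon_k$, and rescale $\delta$. ∎

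## VI. OPTIMALITY OF THE EXPONENT

**Theorem 2 (Lower bound).** *Fix $N\ge2$, $\rho>0$ and $\delta\le1/4$. For all sufficiently small $\epsilon$ there is a family of feasible terminal instances with standard Gaussian noise, two inputs, a half-space as unsafe set, and dimension $O(N\log^3(1/\epsilon))$, with the following property. Any controller that achieves $R\le(1+\delta)\epsilon$ and $J\le J^*+\delta$ on the whole family makes, on one instance, at least*
$$\frac{c_0\,\epsilon^{-\alpha(S_{\rm T})}}{\sqrt{\log(1/\epsilon)}}$$
*queries in expectation. Here $c_0>0$ is an absolute constant.*

*Proof.* Write $S=S_{\rm T}$, $\alpha=\alpha(S)$, $L=\sqrt{S-1}$ and $a=\tau_\epsilon$. Define $t_0,t_1,s_0$ by
$$\Phi(-t_0)=\epsilon/2,\qquad\Phi(-t_1)=6\epsilon,\qquad s_0=(\sqrt S\,t_1-t_0)/L.$$
By (1), $0<t_0-t_1\le(\log12)/t_1$. We have $s_0=\sqrt\alpha\,t_1-(t_0-t_1)/L$ and $\sqrt\alpha/L\le1/2$. For small $\epsilon$ it follows that $0<s_0\le a$ and $s_0^2\ge\alpha t_1^2-\log12$. Applying (1) again, with an absolute constant $C$,
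$$e^{-s_0^2/2}\le Ca\,\epsilon^\alpha.\tag{20}$$

Let $d=\lceil a^6\rceil$ and $r_d=\sqrt d+4a$. For unit vectors $\vartheta\in\mathbb R^d$, define the $L$-Lipschitz functions
$$g_0\equiv-t_0,\qquad g_\vartheta(z)=-t_0+L\big(\min\{\langle\vartheta,z\rangle-s_0,\ r_d-|z|\}\big)_+.$$
The state consists of blocks $x^{(1)},\dots,x^{(N-1)}\in\mathbb R^d$ and a scalar $y$, all initially zero. For $u\in\{0,1\}$ and $g$ equal to $g_0$ or some $g_\vartheta$, let
$$f(x,u)=\big(u\bar x,\ \rho x^{(1)},\dots,\rho x^{(N-2)},\ g(\rho x^{(N-1)}/L)\big),$$
where $\bar x$ is a fixed vector. This map is $\rho$-Lipschitz in $x$. The total cost is $u_0$, and $O_N=\{y>0\}$.

Only $u_0$ affects $y_N$. We have $y_N=g(z)+\xi'$, where $z=\rho x_{N-1}^{(N-1)}/L$ and $\xi'$ is an independent standard normal. Given $u_0=0$, the vector $z$ has law $\nu$. Choose $|\bar x|$ so large that, given $u_0=1$, we have $|z|>r_d$ with probability at least $1-\epsilon/2$. Then $u_0=1$ is feasible in every instance.

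For $g_0$, the input $u_0=0$ is also feasible, so $J^*=0$. The controller must therefore choose $u_0=0$ with probability at least $3/4$.

For $g_\vartheta$ and $u_0=0$, (2) shows that $|z|\le\sqrt d+2a$ and $\langle\vartheta,z\rangle\le2a$, except with probability $2\epsilon^4$. On this event $g_\vartheta(z)\ge-t_0+L(\langle\vartheta,z\rangle-s_0)$. The violation probability is thus at least
$$\Phi\big(-(t_0+Ls_0)/\sqrt S\big)-2\epsilon^4\ge5\epsilon.$$
So the controller must choose $u_0=0$ with probability at most $1/4$.

Couple the runs on $g_0$ and $g_\vartheta$ by using the same seed. Up to the choice of $u_0$, they agree unless a query evaluates $g$ in the set
$$E_\vartheta=\{|z|\le r_d,\ \langle\vartheta,z\rangle\ge s_0\}.$$
For every $\vartheta$, the run on $g_0$ must therefore query $E_\vartheta$ with probability at least $1/2$.

Now draw $\vartheta$ uniformly from the sphere. The spherical cap bound $\mathbb P(\vartheta_1\ge t)\le e^{-dt^2/2}$ [19] gives, for each fixed $z$,
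$$\mathbb P(z\in E_\vartheta)\le e^{-ds_0^2/(2r_d^2)}\le e^4e^{-s_0^2/2},$$
because $d/r_d^2\ge1-8/a^2$. The run on $g_0$ does not depend on $\vartheta$. Its expected number of queries is thus at least $e^{s_0^2/2}/(2e^4)$, and (20) completes the proof. ∎

## VII. CONCLUSION AND FUTURE WORK

For Lipschitz systems with nondegenerate Gaussian mixture noise, bounded costs and a fixed horizon, the dimension-free query exponent of control under a terminal chance constraint is $(\sqrt{S_{\rm T}}-1)/(\sqrt{S_{\rm T}}+1)$. The lower bound arises from checking a single open-loop input. In the worst case, optimizing over all feedback policies therefore has the same exponent as that check.

These are complexity results. The overhead in (18) is large and grows with the horizon, and we make no claim about real-time performance. The guarantees average over the controller's randomness, and they concern one finite horizon, not a receding-horizon loop. For arbitrary feedback with constraints at every stage, we have shown only that the exponent lies between $\alpha(S_{\rm T})$ and $\alpha(S_{\rm G})$. Determining it for $N\ge3$ remains open.

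## REFERENCES

[1] K. Prattis, L. Laurenti, and A. Dabiri, "Stochastic nonlinear model predictive control with Gaussian mixture uncertainty propagation," arXiv:2608.29272, 2026.

[2] S. Adams, E. Figueiredo, and L. Laurenti, "Formal uncertainty propagation for stochastic dynamical systems with additive noise," arXiv:2505.11219, 2025.

[3] M. C. Campi and S. Garatti, "The exact feasibility of randomized solutions of uncertain convex programs," *SIAM J. Optim.*, vol. 19, 2008.

[4] A. Nemirovski and A. Shapiro, "Scenario approximations of chance constraints," in *Probabilistic and Randomized Methods for Design under Uncertainty*, Springer, 2006.

[5] J. Choi, A. Deo, C. Lagoa, and A. Subramanyam, "Reduced sample complexity in scenario-based control system design via constraint scaling," arXiv:2411.07361, 2024.

[6] J. Choi, A. Deo, C. Lagoa, and A. Subramanyam, "Decision scaling for rare chance-constrained programs," arXiv:2603.17344, 2026.

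[7] M. Ono, M. Pavone, Y. Kuwata, and J. Balaram, "Chance-constrained dynamic programming with application to risk-aware robotic space exploration," *Auton. Robots*, vol. 39, 2015.

[8] N. Schmid, M. Fochesato, S. H. Q. Li, T. Sutter, and J. Lygeros, "Computing optimal joint chance constrained control policies," arXiv:2312.10495, 2023.

[9] M. Kearns, Y. Mansour, and A. Y. Ng, "A sparse sampling algorithm for near-optimal planning in large Markov decision processes," *Mach. Learn.*, vol. 49, 2002.

[10] L. Bernard, A. Cohen, A. Guyader, and F. Malrieu, "Recursive estimation of a failure probability for a Lipschitz function," arXiv:2107.13369, 2021.

[11] "The dimension-free query complexity of exact Gaussian tilting," arXiv:2612.35381, 2026.

[12] G. M. Torrie and J. P. Valleau, "Nonphysical sampling distributions in Monte Carlo free-energy estimation: Umbrella sampling," *J. Comput. Phys.*, vol. 23, 1977.

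[13] S. L. Cotter, G. O. Roberts, A. M. Stuart, and D. White, "MCMC methods for functions: Modifying old algorithms to make them faster," *Statist. Sci.*, vol. 28, 2013.

[14] C. Andrieu and G. O. Roberts, "The pseudo-marginal approach for efficient Monte Carlo computations," *Ann. Statist.*, vol. 37, 2009.

[15] A. E. Brockwell and J. B. Kadane, "Identification of regeneration times in MCMC simulation, with application to adaptive schemes," *J. Comput. Graph. Statist.*, vol. 14, 2005.

[16] M. Broadie, Y. Du, and C. C. Moallemi, "Efficient risk estimation via nested sequential simulation," *Manage. Sci.*, vol. 57, 2011.

[17] D. Bakry, I. Gentil, and M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators*, Springer, 2014.

[18] H. Salman et al., "Provably robust deep learning via adversarially trained smoothed classifiers," in *Proc. NeurIPS*, 2019.

[19] K. Ball, "An elementary introduction to modern convex geometry," in *Flavors of Geometry*, Cambridge Univ. Press, 1997.
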